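# Planning Costs under Arbitrary Beliefs: How Much, How Late and How Often

Claude

*Autonomous unpublished manuscript*

Keywords: decision theory, learning by doing, contingent plans, Bayesian learning, contract revision, secret sharing

**Abstract**

In MacLeod's (2003) model, an individual with Dirichlet beliefs and linear planning costs makes all her contingent plans at date zero. She makes at most $1/\theta$ of them, where $\theta$ is the frequency at which a plan breaks even. This paper asks what survives under an arbitrary prior on the frequencies of finitely many events. With linear or convex costs, the expected numbers of plans $a_t$ at dates $t$ satisfy $\sum_t a_t(1-\theta)^{-t}\le 1/\theta$. With linear costs this is nearly the only restriction: every finite path that starts after date zero, and satisfies the inequality with slack greater than one, is uniquely optimal for some prior. Again with linear costs, limiting a patient individual to $r$ planning sessions loses a worst-case share of the stakes of order $1/r$. As plans become cheap, this share tends to the reciprocal of the expected number of uniform draws needed for their sum to exceed $r$. For one session the share is $1/e$.

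## 1 Introduction

In the film *Jaws*, Chief Brody gets his first good look at the shark and tells the captain that he is going to need a bigger boat. Nothing has yet happened to the boat. One event has persuaded Brody to prepare for another. The aim of this paper is to find out how far a rational individual can carry such reasoning, and what she loses if she is prevented from acting on it.

The setting is MacLeod's (2003) theory of learning by doing. Events are drawn repeatedly from an unknown distribution. An individual may pay in advance for a plan covering an event, or she may suffer a loss the first time it occurs and learn the right response then. MacLeod shows that with linear costs all plans are made at date zero (his Proposition 2), and that their number is bounded however many events there are (Corollary 3). With strictly convex costs and many equally likely events, planning declines over time (Proposition 4). These results assume a Dirichlet prior, under which every observation makes every unseen event less likely. An individual with such beliefs never reasons as Brody does.

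Here the prior is unrestricted, and what survives is a budget. Let $\theta$ be the frequency at which a plan just pays for itself. A plan made at date $t$ uses at least $\theta(1-\theta)^{-t}$ of a budget whose expected total cannot exceed one. Two constructions with linear costs show that little more can be said. The first produces every finite path of planning after date zero that fits the budget with one plan to spare. The second shows that a version of the budget that also records the value of the plans is tight as the individual becomes patient.

I then measure the worst-case cost of restricting when plans can be made. Let $c<1$ be the cost of a plan relative to the loss it averts, and let $\delta$ be the discount factor. Planning only at date zero loses at most a share $\delta(1-\sqrt c)^2$ of the stakes, and this bound is attained up to rounding. The loss from having only $r$ planning sessions, at dates of the individual's choosing, is determined within a factor $(1+\sqrt c)^2$ as $\delta\to1$. Its constant is exact when, in addition, $c\to0$ or $r\to\infty$.

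The cost of a contingency goes back to Dye (1985). Battigalli and Maggi (2008) study when to write costly clauses in a long relationship, and Bolton and Faure-Grimaud (2009) study whether to deliberate before or after a state is realized. Shmaya and Yariv (2016) ask what Bayesian updating implies when beliefs are unrestricted. In the present model information cannot be designed freely, since it must come from independent draws of the very events being planned for. I know of no earlier bounds for this model beyond MacLeod's.

Several tools are borrowed. The budget resembles Kraft's inequality in coding (Cover and Thomas (2006)) and rests on a standard change of measure. The first construction uses the option value of waiting for bad news, as in Bernanke (1983). The second uses Shamir's (1979) secret sharing. The constant $1/e$ for one session comes from the same calculation as the minimax regret of a monopolist in Bergemann and Schlag (2008).

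Section 2 sets out the model and derives the budget. Section 3 gives the constructions, section 4 studies the value of revising plans, and section 5 discusses the results. The longer proofs are in the appendix.

## 2 The Model

Let $\Omega$ be a finite set of events, of any size. A distribution $\mu$ on $\Omega$ is drawn from a prior known to the individual. Given $\mu$, the events $\omega^0,\omega^1,\dots$ are independent with law $\mu$. Call $p_\omega=\mu(\omega)$ the *frequency* of $\omega$.

At the start of date $t$ the individual knows $H^t=(\omega^0,\dots,\omega^{t-1})$. She then makes plans for $n_t$ events that have neither occurred nor been planned for, at cost $C(n_t)$. The function $C$ is convex, with $C(0)=0$ and $C(1)=c\in(0,1)$. Costs are *linear* if $C(n)=cn$. She loses one unit if $\omega^t$ is neither covered by a plan nor previously experienced. Planning reveals nothing about $\mu$, and the discount factor is $\delta\in(0,1)$.

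Put
$$\beta(p)=\delta(1-p),\qquad h(p)=\frac{p}{1-\beta(p)},\qquad g(p)=h(p)-c .$$
The gross benefit of a plan for an event of frequency $p$ is $h(p)$, the expected discount factor at its first occurrence. The function $h$ is increasing and concave, with $h(0)=0$ and $h(1)=1$. The net benefit $g$ changes sign at the *break-even frequency*
$$\theta=\frac{c(1-\delta)}{1-\delta c}.$$

Let $\tau_\omega$ be the date at which $\omega$ is planned for, with $\tau_\omega=\infty$ if this never happens. The *value* of a policy is its gain over pure learning by doing,
$$E\sum_t\delta^t\Big[\sum_{\omega:\tau_\omega=t}h(p_\omega)-C(n_t)\Big].$$
An optimal policy exists, since choices are finite and payoffs are bounded and discounted. Uniqueness always ignores histories of probability zero. With linear costs the problem separates across events.

**Lemma 1** *For every policy, event $\omega$ and distribution $\mu$, there are numbers $q_t\ge0$ with $\sum_t q_t\le1$ such that*
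$$\Pr\{\tau_\omega=t\mid\mu\}=(1-p_\omega)^tq_t .$$

**Proof.** If $p_\omega<1$, let $q_t$ be the probability that $\tau_\omega=t$ when events are drawn from $\mu$ conditioned on avoiding $\omega$. A plan at date $t$ requires a history of length $t$ that avoids $\omega$. Each such history is $(1-p_\omega)^t$ times as likely under $\mu$ as under the conditioned law. If $p_\omega=1$, only $\tau_\omega=0$ or $\infty$ is possible, and one takes $q_t=0$ for $t\ge1$. ■

With linear costs, the value of any policy is therefore
$$E\sum_\omega\sum_t q_t\,\beta(p_\omega)^t\,g(p_\omega),\tag{1}$$
where $q_t$ depends on $\omega$ and $\mu$.

For a plan made at date $t$, define its *equivalent frequency* $\hat p_\omega$ by $h(\hat p_\omega)=E[h(p_\omega)\mid H^t]$. This is the known frequency that would make the plan equally valuable. Let $a_t=E[n_t]$.

**Proposition 2** *For every prior and every policy,*
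$$E\sum_{\omega:\tau_\omega<\infty}\hat p_\omega(1-\hat p_\omega)^{-\tau_\omega}\le1.\tag{2}$$
*Under an optimal policy, every plan made at date $t$ satisfies $h(\hat p_\omega)\ge C(n_t)-C(n_t-1)$, and consequently*
$$\sum_{t\ge0}a_t(1-\theta)^{-t}\le\frac1\theta.\tag{3}$$

**Proof.** The function $\psi_t(p)=p(1-p)^{-t}$ is increasing and convex. By Lemma 1,
$$E\sum_\omega\sum_t 1\{\tau_\omega=t\}\,\psi_t(p_\omega)\le E\sum_\omega p_\omega=1 .$$
On $\{\tau_\omega=t\}$, concavity of $h$ gives $\hat p_\omega\le E[p_\omega\mid H^t]$. Jensen's inequality then gives $\psi_t(\hat p_\omega)\le E[\psi_t(p_\omega)\mid H^t]$, which proves (2).

After any history the individual can omit one plan and leave all her other plans, present and future, unchanged. In date $t$ units this saves $C(n_t)-C(n_t-1)\ge c$ and forgoes $h(\hat p_\omega)$. Optimality therefore gives the stated inequality, and hence $\hat p_\omega\ge\theta$. Substituting in (2) gives (3). ■

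The intuition is that a plan is worth making only for an event that is both frequent and unseen. There is room for few frequent events, and they do not stay unseen for long.

In particular, the expected total number of plans is at most $1/\theta$. Thus MacLeod's Corollary 3 extends to every prior as a bound in expectation. It does not extend as a sure bound, as the following example with linear costs shows.

Fix $p\in(\theta,1)$ and an integer $k$. For $j=1,\dots,k$, let world $j$ have prior weight proportional to $\rho^j$. It gives frequency $p$ to event $j$ and divides the rest equally among further events $z_0,\dots,z_{j-1}$. After the history $z_1,\dots,z_{j-1}$, the posterior on world $j$ tends to one as $\rho\to0$. An immediate plan for event $j$ is then worth nearly $g(p)$, while waiting is worth at most $\beta(p)g(p)$. Earlier in this history, event $j$ was too unlikely to plan for. So for small $\rho$ the individual makes at least $k$ plans with positive probability.

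## 3 Behavioral Implications

From now on costs are linear unless stated otherwise.

### 3.1 Any Schedule Within the Budget

Let $m=\lceil1/\theta\rceil-1$, the largest integer strictly below $1/\theta$.

**Proposition 3** *Fix $c$ and $\delta$.*

1. *For any dates $t_1,\dots,t_m\ge0$ and any $\eta>0$, there is a prior on two distributions over events $0,\dots,m+1$ with the following unique optimal policy. For $1\le i\le m$, plan for event $i$ at date $t_i$ if neither $i$ nor $0$ has occurred, and make no other plans. With prior probability at least $1-\eta$, event $0$ is impossible and $p_1,\dots,p_m\in(\theta,\theta+\eta)$. If the dates are distinct, the same holds for every convex cost with $C(1)=c$.*

2. *Let $(a_t)$ be a nonnegative sequence with finitely many nonzero terms, with $a_0=0$ and $\sum_ta_t(1-\theta)^{-t}<m$. Then there is a prior whose unique optimal policy has $E[n_t]=a_t$ for every $t$.*

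The proof is in the appendix. Event $0$ is a warning that the other events are too rare to plan for. Each period without a warning is reassuring. An event whose frequency barely exceeds $\theta$ is planned for only after enough reassurance, and tuning the frequency tunes the date.

Since $m\ge1/\theta-1$, the necessary condition (3) and the sufficient condition in part 2 differ by at most one on the right side. Planning may rise, pause and resume. There is nevertheless a sharp date by which it ends.

**Corollary 4** *Let $P_T$ be the supremum, over priors and optimal policies, of the probability that a plan is made at date $T$ or later. With $x=m(1-\theta)^T$,*
$$\frac{x}{1+x}\le P_T\le\frac{(1-\theta)^T}{\theta}.$$
*Hence, if $\theta\to0$ and $T\sim\kappa\,\theta^{-1}\log\theta^{-1}$, then $P_T\to1$ for $\kappa<1$ and $P_T\to0$ for $\kappa>1$.*

**Proof.** The upper bound follows from (3). For the lower bound, take every $t_i=T$ in Proposition 3. In the world without warnings, let $N$ count the events $1,\dots,m$ that are unseen at date $T$. Their indicators are pairwise negatively correlated, because $1-p-p'\le(1-p)(1-p')$. Therefore
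$$\Pr\{N>0\}\ge\frac{(EN)^2}{EN^2}\ge\frac{EN}{1+EN}.$$
Now let $\eta\to0$. ■

### 3.2 Late Plans That Matter

The plans in Proposition 3 barely break even. One might suspect that a valuable plan could not be held back, because experience arrives gradually and in no particular order. The next result shows that it can.

Let $\delta\to1$, and measure dates and numbers of plans in units of $1/(1-\delta)$. An event of frequency $\lambda(1-\delta)$ then has gross benefit tending to $\lambda/(1+\lambda)$, which exceeds $c$ when $\lambda>c/(1-c)$. A batch of $\alpha$ such plans at date $s$ contributes $\alpha\lambda e^{\lambda s}$ to the left side of (2) in the limit.

**Proposition 5** *Fix $c$. For $j=1,\dots,J$, let $s_j\ge0$, $\alpha_j>0$ and $\lambda_j>c/(1-c)$ satisfy*
$$\sum_j\alpha_j\lambda_je^{\lambda_js_j}<1 .$$
*For every $\delta$ close enough to one, there is a prior whose unique optimal policy makes its plans in $J$ batches. Batch $j$ is made at a random date $T_j$, and covers events that are then known to have frequency $\lambda_j(1-\delta)$. As $\delta\to1$, $(1-\delta)T_j\to s_j$, and $(1-\delta)$ times the size of the batch tends to $\alpha_j$, both in probability.*

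The proof is in the appendix. Many rare events act as clues to the identities of the frequent ones. Below a threshold number of clues the individual learns nothing about an unseen frequent event, and at the threshold she identifies it. The number of clues grows predictably, so it serves as a clock.

## 4 The Value of Revising Plans

Let $V$ be the optimal value and $V^0$ the best value among policies that plan only at date zero. Under Dirichlet beliefs $V=V^0$. Losses are expressed as a share of the *stakes* $1/(1-\delta)$, the discounted loss from being unprepared in every period.

**Proposition 6** *For every prior,*
$$(1-\delta)(V-V^0)\le\delta(1-\sqrt c)^2 .$$
*Define $p^*$ by $h(p^*)=\sqrt c$. Some prior attains at least the fraction $p^*\lfloor1/p^*\rfloor$ of this bound. The fraction is one when $1/p^*$ is an integer, and tends to one as $\delta\to1$.*

**Proof.** Delete all plans after date zero from an optimal policy. By (1), the loss is at most $E\sum_\omega\beta(p_\omega)\max\{g(p_\omega),0\}$. Writing $h=h(p)$, one has $(1-p)/p=(1-h)/((1-\delta)h)$. Hence
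$$(1-\delta)\frac{\beta(p)g(p)}p=\delta\Big(1+c-h-\frac ch\Big)\le\delta(1-\sqrt c)^2,$$
with equality at $p^*$. The bound follows because frequencies sum to one.

For the example, take more than $1/c$ disjoint, equally likely blocks of events, with $\mu$ concentrated on one block. That block has $\lfloor1/p^*\rfloor$ events of frequency $p^*$, and one more event carrying any remainder. No plan pays at date zero, so $V^0=0$. The first draw reveals the block, so $V\ge\lfloor1/p^*\rfloor\beta(p^*)g(p^*)$. ■

In this example the individual still plans only once, at date one. The harder question is whether a few well-timed sessions always suffice.

Let $V_r$ be the best value among policies that plan on at most $r$ dates, where the dates may depend on the prior and on experience. Define
$$G_r=\sup\,(1-\delta)(V-V_r),$$
the supremum being over all finite event spaces and priors.

Let $U(z)$ be the expected number of independent uniform draws from $[0,1]$ needed for their sum to exceed $z$, with $U(z)=0$ for $z<0$. Conditioning on the first draw gives
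$$U(z)=1+\int_{z-1}^zU(v)\,dv\qquad(z\ge0).\tag{4}$$
Thus $U(1)=e$ and $U(2)=e^2-e$, and Wald's identity gives $2r<U(r)\le2r+2$. Finally, put
$$k_\lambda(v)=\Big(1-c-\frac c\lambda\Big)e^{-(1+\lambda)v},\qquad K(v)=\sup_{\lambda>0}k_\lambda(v),\qquad I(c)=\int_0^\infty K(v)\,dv .$$

**Proposition 7** *Let costs be linear and $r\ge1$.*

1. *For every $\delta$, $G_r\le(1-c)(1-\delta c)/U(r)$. This guarantee is achieved by a random calendar of $r$ dates that depends on neither the prior nor experience.*

2. *For every $c$,*
$$\frac{(1-\sqrt c)^2}{U(r)}\le\liminf_{\delta\to1}G_r\le\limsup_{\delta\to1}G_r\le\frac{I(c)}{U(r)}\le\frac{(1-c)^2}{U(r)} .$$

3. *For every $c$, $U(r)\liminf_{\delta\to1}G_r\to I(c)$ as $r\to\infty$.*

The proof is in the appendix. The outer bounds in part 2 differ by the factor $(1+\sqrt c)^2<4$, and both tend to $1/U(r)$ as $c\to0$. So for a patient individual with cheap plans, the worst-case loss is about 37 percent of the stakes with one session, 21 percent with two and 15 percent with three.

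The lower bounds hold although the individual knows the prior and times her sessions in response to events. The upper bound uses neither advantage in choosing the dates. In the limits where the bounds meet, flexible timing is worth nothing in the worst case.

## 5 Discussion

Complexity alone does not make learning by doing optimal. The example in Proposition 6 works with any larger number of blocks. When $1/p^*$ is an integer, all its events are also equally likely in advance.

Full symmetry is enough, however. Suppose the prior is invariant under permutations of $\Omega$, event $i$ is unseen, and event $j$ has occurred $n$ times. Let $R$ be the factor of the likelihood that comes from the other events. Then
$$E[(p_j-p_i)p_j^nR]=\tfrac12E[(p_j-p_i)(p_j^n-p_i^n)R]\ge0 .$$
So the posterior mean of $p_i$ is at most $1/|\Omega|$, and no plan is made once $|\Omega|>1/\theta$.

The results also bear on learning curves. If all planning occurs at date zero, the expected loss at date $t$ is a mixture of the exponentials $(1-p)^t$, the form that MacLeod takes to the data. Under Proposition 5, the probability of being unprepared instead drops abruptly at date $T_j$, by an amount tending to $\alpha_j\lambda_j$. Such a break can thus arise in a stationary environment with unchanged costs.

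Three gaps remain. Conditions (3) and Proposition 3 leave a margin of up to one plan. For fixed $c$ and $r$, the constant in Proposition 7 is only bracketed. For convex costs, the converse covers only schedules with at most one plan per date. The priors used here are also extreme by design. They show what the model permits, and therefore which predictions need an assumption about beliefs.

## A Appendix

### A.1 Proofs for Section 3

**Proof of Proposition 3.** *Part 1.* We may assume $\eta<\min\{\theta,1/m-\theta\}$. Let $\mu^G$ give frequency $p_i\in(\theta,\theta+\eta)$ to event $i=1,\dots,m$, and the remainder to event $m+1$. Let $\mu^B$ give frequency $1/2$ to event $0$ and half of the $\mu^G$ frequency to every other event. The prior odds of $\mu^B$ against $\mu^G$ are $\rho<\min\{c,\eta\}$.

Event $m+1$ has frequency below $\theta$ in both worlds, because $(m+1)\theta\ge1$. Until event $0$ occurs, the posterior on $\mu^B$ is below $\rho<c$, so no plan is made for event $0$. After it occurs, all other frequencies are known to be below $\theta$. An optimal policy therefore plans only for events $1,\dots,m$, and only before event $0$ occurs.

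Fix $i$ and write $p=p_i$ and $\beta=\beta(p)$. A history of length $t$ without event $0$ is $2^{-t}$ times as likely under $\mu^B$ as under $\mu^G$. Applying Lemma 1 to $\mu^G$, the value obtained from event $i$ is
$$\frac1{1+\rho}\sum_tq_t\,\varphi(t),\qquad\varphi(t)=\beta^t\big[g(p)+\rho2^{-t}g(p/2)\big].$$
Here $g(p)>0>g(p/2)$. The difference $\varphi(t+1)-\varphi(t)$ has the sign of $Q(p)-2^t$, where
$$Q(p)=\frac{-\rho\,g(p/2)(1-\beta/2)}{g(p)(1-\beta)} .$$
Choose $\rho$ so small that $Q(\theta+\eta)<1/2$. The function $Q$ is continuous and tends to infinity as $p\downarrow\theta$. So there is $p_i\in(\theta,\theta+\eta)$ with $Q(p_i)=\frac34\,2^{t_i}$.

Then $\varphi$ has its unique maximum at $t_i$. The maximum is positive, because $\varphi(t)>0$ for large $t$. Optimality thus requires $q_{t_i}=1$, which is the stated policy.

If the dates are distinct, this policy makes at most one plan per date. A convex cost satisfies $C(n)\ge cn$, with equality for $n\le1$, so the policy remains uniquely optimal.

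*Part 2.* For each $t$ with $a_t>0$, use part 1 with all dates equal to $t$. That environment produces plans only at date $t$. Their expected number $A_t$ tends to $m(1-\theta)^t$ as $\eta\to0$, so $\eta$ can be chosen with $\sum_ta_t/A_t<1$.

Place these environments on disjoint sets of events, with prior weights $a_t/A_t$. Give the remaining weight to an environment with a single sure event. Then replace each environment by more than $1/c$ disjoint, equally likely copies.

No plan pays at date zero. The first draw reveals the copy, after which the individual follows that copy's unique optimal policy. Hence $E[n_t]=a_t$. ■

**Proof of Proposition 5.** Put $w_j=\alpha_j\lambda_je^{\lambda_js_j}$ and $p_j=\lambda_j(1-\delta)$. Create $\lfloor w_j/p_j\rfloor$ *targets* of class $j$. The frequency left over is
$$\varepsilon=1-\sum_j\lfloor w_j/p_j\rfloor p_j\ \ge\ 1-\sum_jw_j>0 .$$
Let $M=\lceil(1-\delta)^{-3}\rceil$ and $d_j=1+\lfloor\varepsilon s_j/(1-\delta)\rfloor$. For $\delta$ near one, $d_j\le M$ and $\varepsilon/M<\theta<p_j$.

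Take a finite field $\mathbb F$ with more than $\max\{M,1/c\}$ elements, and distinct nonzero elements $x_1,\dots,x_M$. For each target $i$ of class $j$, draw a uniformly random polynomial $P_i$ of degree less than $d_j$, independently across targets.

The event space consists of all pairs $(i,y)$ with $i$ a target and $y\in\mathbb F$, together with all *clues* $(\ell,(y_i)_i)$ with $1\le\ell\le M$ and $y_i\in\mathbb F$. Given the polynomials, $\mu$ gives frequency $p_j$ to $(i,P_i(0))$ for each target $i$ of class $j$. It gives frequency $\varepsilon/M$ to each of the $M$ clues $(\ell,(P_i(x_\ell))_i)$.

The sequence of indices $i$ and $\ell$ that are drawn is independent of the polynomials. So while target $i$ is unseen, the posterior on $P_i$ is uniform subject to its values at the observed clues. Let $T_j$ be the first date by which $d_j$ distinct clues have been seen. For an unseen target of class $j$ there are two cases.

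- Before $T_j$, the value $P_i(0)$ is uniform on $\mathbb F$. A plan for any $(i,y)$ has expected net benefit at most $1/|\mathbb F|-c<0$.
- From $T_j$ on, $P_i(0)$ is known. A plan for $(i,P_i(0))$ is worth $g(p_j)>0$, and each period of delay multiplies this by $\beta(p_j)<1$.

Every other plan has negative net benefit. The unique optimal policy is therefore to plan at $T_j$ for all targets of class $j$ that are still unseen.

The first $d_j$ clues drawn contain a repetition with probability at most $d_j^2/M\to0$. Clues arrive with probability $\varepsilon$ per period, so the law of large numbers gives $(1-\delta)T_j\to s_j$ in probability.

Let $N_j(t)$ be the number of targets of class $j$ unseen at date $t$. Its mean is $\lfloor w_j/p_j\rfloor(1-p_j)^t$. Its variance is at most its mean, by the negative correlation used in Corollary 4. Chebyshev's inequality gives
$$(1-\delta)\,N_j\big(\lfloor s/(1-\delta)\rfloor\big)\to\frac{w_j}{\lambda_j}e^{-\lambda_js}\quad\text{in probability.}\tag{5}$$
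The convergence is uniform in $s\ge0$, since both sides are monotone and the limit is continuous and vanishes at infinity. At $s=s_j$ the limit is $\alpha_j$. ■

### A.2 Proofs for Section 4

For $x\in[0,1]$ and a finite set $Z\subset[0,1]$, let $\operatorname{gap}(x,Z)$ be the distance from $x$ down to the nearest point of $Z\cup\{0\}$ that does not exceed $x$.

**Lemma 8** *Let $r\ge1$ be an integer.*

1. *There is a random set $Z\subset(0,1]$ of $r$ points with $E\operatorname{gap}(x,Z)\le1/U(r)$ for every $x$.*
2. *There is a random $X\in(0,1]$ with $E\operatorname{gap}(X,Z)\ge1/U(r)$ for every set $Z$ of at most $r$ points.*

**Proof.** On $[0,\infty)$ the function $U$ is continuous and strictly increasing, with $U(0)=1$. By (4), $U'(z)=U(z)-U(z-1)$ for almost every $z>0$. The measure $dU$ has a unit atom at zero.

*Part 1.* Use systematic sampling (Madow (1949)). With $\xi$ uniform on $[0,1)$, let
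$$Z=\{U(\xi+j)/U(r):j=0,\dots,r-1\}.$$
If $x<1/U(r)$ there is nothing to prove. Otherwise $x=U(y)/U(r)$ for some $y\in[0,r]$. The largest point of $\xi+\mathbb Z$ not exceeding $y$ is uniform on $(y-1,y]$, and $U$ vanishes there if the point is negative. By (4),
$$U(r)\,E\operatorname{gap}(x,Z)=U(y)-\int_{y-1}^yU(v)\,dv=1 .$$

*Part 2.* Let $Y\in[0,r]$ satisfy $\Pr\{Y\ge z\}=U(r-z)/U(r)$ for $z\ge0$, and put $X=U(Y)/U(r)$. Raising a point of $Z$ from below $1/U(r)$ to $1/U(r)$ cannot increase the gap, and neither can adding points. So we may take $Z=\{U(z_j)/U(r)\}$ with $z_1,\dots,z_r\in[0,r]$. Then
$$U(r)\operatorname{gap}(X,Z)=\int_{[0,Y]}1\{\text{no }z_j\text{ lies in }[v,Y]\}\,dU(v).$$

Let $\nu$ be the measure $dU(v)\Pr\{Y\in dy\}$ restricted to $\{v\le y<v+1\}$. Write $\|\nu\|$ for its total mass, and let $W(z)=\nu\{v\le z\le y\}$. The indicator above is at least one minus the number of points $z_j$ in $[v,Y]$. Hence
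$$U(r)\,E\operatorname{gap}(X,Z)\ge\|\nu\|-\sum_{j=1}^rW(z_j).\tag{6}$$

We show that $W$ is constant on $[0,r]$. Write $W(z)=\nu\{v\le z\}-\nu\{y<z\}$. On $(0,r]$, the $v$-marginal of $\nu$ has density
$$U'(z)\Pr\{z\le Y<z+1\}=U'(z)\,U'(r-z)/U(r).$$
On $[0,r)$, the $y$-marginal has density
$$\big(U(z)-U(z-1)\big)\,U'(r-z)/U(r),$$
which is the same. So $W$ is constant, and $\sum_jW(z_j)=\int_0^rW(z)\,dz=\int(y-v)\,d\nu$. The right side of (6) therefore equals
$$E\int_{(Y-1,Y]}(1-Y+v)\,dU(v)=E\Big[U(Y)-\int_{Y-1}^YU(v)\,dv\Big]=1 .\qquad■$$

**Proof of Proposition 7.** *Upper bounds.* For integers $u\ge0$ define
$$K_\delta(u)=\max_{\theta\le p\le1}\Big(1-\frac c{h(p)}\Big)\beta(p)^u,\qquad I_\delta=(1-\delta)\sum_{u\ge0}K_\delta(u).$$
Put $x_t=(1-\delta)\sum_{u\ge t}K_\delta(u)/I_\delta$, which decreases from $x_0=1$ to $x_\infty=0$.

Draw $Z$ as in Lemma 8(1), independently of everything else. For each $z\in Z$, put on the calendar the last date $t$ with $x_t\ge z$. Let $t^+$ be the first calendar date at or after $t$, or $\infty$ if there is none. Then $x_t-x_{t^+}\le\operatorname{gap}(x_t,Z)$.

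Take an optimal policy and postpone each of its plans from $t$ to $t^+$. Cancel the plan if $t^+=\infty$ or if the event occurs in between. This replaces $\beta^t$ by $\beta^{t^+}$ in (1). For $p\ge\theta$,
$$g(p)\big(\beta^t-\beta^{t^+}\big)=p\Big(1-\frac c{h(p)}\Big)\sum_{u=t}^{t^+-1}\beta^u\le\frac{p\,I_\delta}{1-\delta}\,(x_t-x_{t^+}).$$
For $p<\theta$ the left side is nonpositive, so the final bound still holds. Average over $Z$, and use $\sum_tq_t\le1$ and $\sum_\omega p_\omega=1$. This gives $G_r\le I_\delta/U(r)$.

Since $K_\delta(u)\le(1-c)\beta(\theta)^u$ and $1-\beta(\theta)=(1-\delta)/(1-\delta c)$, we have $I_\delta\le(1-c)(1-\delta c)$. This proves part 1.

Now write $p=\lambda(1-\delta)$ and $u=\lfloor v/(1-\delta)\rfloor$ with $v>0$. Then
$$\Big(1-\frac c{h(p)}\Big)\beta(p)^u=\Big(1-\delta c-\frac c\lambda\Big)\beta(p)^u\to k_\lambda(v).$$
The convergence is uniform for $\lambda$ in compact subsets of $(0,\infty)$. The constraint $p\ge\theta$ keeps $\lambda\ge c$, and large $\lambda$ are negligible because $\beta(p)^u\le e^{-\lambda(1-\delta)u}$. Hence $K_\delta(u)\to K(v)$. As $K_\delta(u)\le\delta^u$, dominated convergence gives $I_\delta\to I(c)$. The upper bounds in part 2 follow.

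*A general lower bound.* For $\lambda>c/(1-c)$, put
$$f_\lambda(s)=\int_s^\infty k_\lambda(v)\,dv=\Big(\frac1{1+\lambda}-\frac c\lambda\Big)e^{-(1+\lambda)s}.$$
For a set $\mathcal T\subset[0,\infty)$ of at most $r$ points, let $s^+$ be its first point at or after $s$, with $f_\lambda(s^+)=0$ if there is none. Let $F$ be a measure of total mass at most one on pairs $(\lambda,s)$, involving finitely many values of $\lambda$. We claim that
$$\liminf_{\delta\to1}G_r\ge\inf_{\mathcal T}\int\big[f_\lambda(s)-f_\lambda(s^+)\big]\,dF.\tag{7}$$

It suffices to treat $F$ with finite support and mass below one. Indeed, one may round each $s$ up to a fine grid, discard very large $s$, and scale $F$ down slightly. This changes $\int f_\lambda(s)\,dF$ arbitrarily little, and does not raise $\int f_\lambda(s^+)\,dF$ for any $\mathcal T$.

So let $F$ give mass $w_j$ to $(\lambda_j,s_j)$, and use the prior constructed for Proposition 5 with these $w_j$. By (5), uniformly in $s$ and in probability,
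$$(1-\delta)\,g(p_j)\,\delta^tN_j(t)\to w_jf_{\lambda_j}(s)\qquad\text{at }t=\lfloor s/(1-\delta)\rfloor.\tag{8}$$
These quantities are bounded, so $(1-\delta)V\to\sum_jw_jf_{\lambda_j}(s_j)$.

Consider any policy with at most $r$ sessions, and evaluate each plan by its expected net benefit given the history at which it is made. Only plans for targets of class $j$ made from $T_j$ on have positive benefit. Along any path they contribute at most $g(p_j)\delta^tN_j(t)$, where $t$ is the first session at or after $T_j$.

Fix $\eta>0$. With probability tending to one, $(1-\delta)T_j\ge s_j-\eta$ for every $j$. On such a path, multiply the session dates by $1-\delta$ and delay them by $\eta$, obtaining a set $\mathcal T$. The session just associated with class $j$ now falls at or after $s_j$. The delay reduces each $f_{\lambda_j}$ by the factor $e^{-(1+\lambda_j)\eta}$. Using (8) and letting $\eta\to0$,
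$$\limsup_{\delta\to1}(1-\delta)V_r\le\sup_{\mathcal T}\sum_jw_jf_{\lambda_j}(s_j^+).$$
This proves (7).

*The lower bound in part 2.* Take $\lambda=\sqrt c/(1-\sqrt c)$, so that $f_\lambda(s)=(1-\sqrt c)^2e^{-(1+\lambda)s}$. Let $e^{-(1+\lambda)s}$ have the law of $X$ in Lemma 8(2). The integrand in (7) is then $(1-\sqrt c)^2\operatorname{gap}(X,Z)$, where $Z=\{e^{-(1+\lambda)t}:t\in\mathcal T\}$. Its mean is at least $(1-\sqrt c)^2/U(r)$.

*Part 3.* Fix $\eta\in(0,1)$ and write $I=I(c)$. The function $K$ is positive and convex on $(0,\infty)$, hence continuous. Choose a compact interval $D\subset(0,\infty)$ with $\int_DK\ge(1-\eta)I$. By compactness, $D$ can be divided into $L$ subintervals, on each of which a single $\lambda$ satisfies $k_\lambda\ge(1-\eta)K$. Let $F$ give $s\in D$ the density $K(s)/I$, paired with the $\lambda$ of its subinterval.

Adding the endpoints of the subintervals to $\mathcal T$ can only lower the integral in (7). The enlarged set cuts $D$ into at most $r+L$ pieces. Let $y_1,y_2,\dots$ be the integrals of $K$ over these pieces. The integral in (7) is at least
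$$\frac{1-\eta}I\sum_l\frac{y_l^2}2\ \ge\ \frac{(1-\eta)^3I}{2(r+L)},$$
by the Cauchy–Schwarz inequality. Since $U(r)>2r$, letting $r\to\infty$ and then $\eta\to0$ gives
$$\liminf_{r\to\infty}\Big(U(r)\liminf_{\delta\to1}G_r\Big)\ge I .$$
Part 2 supplies the reverse inequality. ■
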